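# Shallow ReLU$^s$ Networks under Tsybakov Noise: Local Approximation and Minimax Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels binary classification requires when the regression function lies in a ball of the Barron space $\mathscr B_s$ of shallow ReLU$^s$ networks and satisfies Tsybakov's margin condition with exponent $\alpha$. Put $\beta=s+\frac{d+1}{2}$ and $\theta=1-\frac s\beta$. For active learning with arbitrary marginals, the minimax number of labels for excess risk $\varepsilon$ is
$$\varepsilon^{-\frac{2+d/\beta}{1+\alpha}}+\varepsilon^{-\frac{2+d/s}{1+\alpha+d/s}}.$$
The second term dominates exactly when $\alpha>\alpha^*=\frac{3d+4s+1}{d+1}$. Hence the disagreement coefficient in the ReLU bound of Zhu and Nowak can be removed for $\alpha\le\alpha^*$, and cannot be removed for larger $\alpha$. For passive learning under the strong density assumption and $\alpha\le d/s$, the minimax sample size is $\varepsilon^{-\frac{2+\theta\alpha+d/\beta}{1+\alpha}}$. Upper and lower bounds agree up to logarithmic factors.

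## 1 Introduction

Neural networks are a standard tool for classification, and labels are often the most expensive part of training them. For networks with one hidden layer and activation $\sigma_s(t)=\max\{0,t\}^s$, the natural model class is the Barron, or variation, space $\mathscr B_s$. It bounds the total weight of a network and leaves its width free (Barron, 1993; Bach, 2017; E et al., 2022).

Two smoothness indices are attached to this space. It is contained in $W^{s,\infty}$, and it contains $W^{\beta,2}$ with $\beta=s+\frac{d+1}2$ (Mao et al., 2024). In least-squares regression only $\beta$ matters: for ReLU networks, the minimax squared error is $n^{-2\beta/(2\beta+d)}$ up to logarithms (Parhi and Nowak, 2023; Yang and Zhou, 2024).

Classification under a margin condition depends on where an estimator errs, as well as on its average error. For Hölder classes this is easy to handle, because pointwise and average errors have the same order. A Barron function can concentrate its complexity in a small region of unknown location, and the two orders then differ. This leads to the question studied here: *how many labels does classification with a Barron regression function require, and how many are saved by choosing which points to label?*

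### 1.1 Related Work

We review passive learning first and active learning second. Rates are written as exponents of $1/\varepsilon$ in the number of labels.

The margin condition goes back to Mammen and Tsybakov (1999). For Hölder smoothness $b$, Audibert and Tsybakov (2007) obtained the exponent $\frac{2+\alpha+d/b}{1+\alpha}$ for bounded densities and $\frac{2+d/b}{1+\alpha}$ under their strong density assumption. They also gave an upper bound in terms of sup-norm entropy. For $\mathscr B_s$, these results yield $\frac{2+\alpha+d/\beta}{1+\alpha}$ for every marginal and $\frac{2+d/s}{1+\alpha}$ under strong density. A different model, in which the decision boundary is the graph of a Barron function, was studied by Caragea et al. (2023).

Nonparametric active learning was developed by Castro and Nowak (2008), Minsker (2012), and Locatelli et al. (2017). The last paper gives the exponent $\frac{2+d/b}{1+\alpha}$ for Hölder classes with unrestricted marginals. Hanneke and Yang (2015) obtained nearly tight bounds for VC classes. Zhu and Nowak (2022) considered the ReLU class $\mathscr B_1$ and proved the label bound
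$$\widetilde O\Big(\vartheta\cdot\varepsilon^{-\frac{4d+6}{(d+3)(1+\alpha)}}\Big),\tag{1}$$
where $\vartheta$ is a disagreement coefficient. With the general estimate $\vartheta\lesssim\varepsilon^{-\alpha/(1+\alpha)}$, this is the passive bound. To our knowledge, it has remained open whether $\vartheta$ is needed and what the minimax label complexity is.

### 1.2 Contributions

The table compares our exponents with the upper bounds that follow from the work above. Here $\theta=1-s/\beta$.

| Setting | Earlier upper bound | Minimax exponent |
|---|---|---|
| Active, any marginal | $\frac{2+\min\{\alpha+d/\beta,\ d/s\}}{1+\alpha}$ | $\max\Big\{\frac{2+d/\beta}{1+\alpha},\frac{2+d/s}{1+\alpha+d/s}\Big\}$ |
| Passive, strong density, $\alpha\le d/s$ | $\frac{2+\min\{\alpha+d/\beta,\ d/s\}}{1+\alpha}$ | $\frac{2+\theta\alpha+d/\beta}{1+\alpha}$ |
| Passive, any marginal | $\frac{2+\alpha+d/\beta}{1+\alpha}$ | $\frac{2+\alpha+d/\beta}{1+\alpha}$ |

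- We determine the active label complexity for all $d\ge2$, $s\ge1$, and $\alpha\ge0$. Active learning saves a polynomial factor for every $\alpha>0$, and the exponent changes form at $\alpha^*=\frac{3d+4s+1}{d+1}$.
- We determine the passive rate under strong density. It improves both earlier bounds for $0<\alpha<d/s$.
- Both upper bounds come from one approximation theorem, which splits a Barron function into a narrow network and a remainder that is locally almost polynomial.

The third row follows from standard arguments and is included as a baseline.

Section 2 fixes the setting. Section 3 states the approximation results, Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. Notation and proofs are in the appendices.

## 2 Preliminaries

Throughout, $d\ge2$ and $s\ge1$ are integers, $\Omega$ is the closed unit ball of $\mathbb R^d$, and
$$\beta=s+\frac{d+1}{2},\qquad\theta=1-\frac s\beta=\frac{d+1}{2\beta}.$$

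### 2.1 Function Spaces

The space $\mathscr B_s$ consists of the functions
$$f(x)=\int_{\mathbb S^{d-1}\times[-1,1]}\sigma_s(w^\top x+b)\,d\nu(w,b),\qquad x\in\Omega,$$
where $\nu$ is a finite signed measure. The norm $\|f\|_{\mathscr B_s}$ is the least total variation of such a measure, and $\mathscr B_s(M)$ is the ball of radius $M\ge1$. For $s=1$ this agrees, up to equivalent norms, with the usual Barron space and with the Radon $BV^2$ space used in (1) (Siegel and Xu, 2023).

A *network of width $m$* corresponds to a measure with at most $m$ atoms. We use the following theorem on simultaneous approximation of derivatives.

**Lemma 1 (Siegel, 2025).** *For $f\in\mathscr B_s(M)$ and $m\ge1$, there is a network $f_m$ of width $m$, whose outer weights have $\ell_1$ norm at most $M$, such that*
$$\|\partial^\gamma(f-f_m)\|_{L^\infty(\Omega)}\le C_{d,s}M\,m^{-(\beta-|\gamma|)/d}\qquad\text{for all }|\gamma|\le s.$$

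### 2.2 Background: Passive and Active Classification

Let $(X,Y)$ take values in $\Omega\times\{-1,1\}$. Write $\mu$ for the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$ for the regression function. A classifier $H$ has excess risk
$$\mathcal E(H)=\int|f|\,\mathbf 1\{H\ne\operatorname{sign}f\}\,d\mu.$$

A *passive* learner receives $n$ independent labeled examples. An *active* learner sees an unlimited independent stream of unlabeled examples and adaptively requests the labels of at most $n$ of them. Neither learner knows $\mu$.

For a family $\mathcal P$ of distributions, $n_{\rm pas}(\varepsilon,\mathcal P)$ and $n_{\rm act}(\varepsilon,\mathcal P)$ denote the least $n$ for which a learner of the given kind has $\mathbb E\,\mathcal E(\widehat H)\le\varepsilon$ throughout $\mathcal P$.

Unless stated otherwise, implicit constants may depend on $d,s,M$ and the constants in Assumptions 1 and 2 below. The notation $\widetilde O$ also hides powers of $\log(1/\varepsilon)$, and $\varepsilon$ is always sufficiently small.

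## 3 Approximation Results

Our learners pay for two kinds of unknowns. A local polynomial can be estimated from data in its own cell. A neuron may act anywhere, so its cost is multiplied by $1/\varphi$, where $\varphi$ is the fraction of points on which errors are tolerated. The next theorem balances these costs. Define
$$W(\delta,\varphi)=\min\big\{\delta^{-d/s},\ \delta^{-d/\beta}\varphi^{-\theta}\big\}.$$

**Theorem 2 (Networks plus local polynomials).** *For $\delta\in(0,\frac12]$ and $\varphi\in(0,1]$, there are $h\in(0,1]$ and a finite set $\mathcal G$ of networks with*
$$h^{-d}+\varphi^{-1}\log|\mathcal G|\lesssim W(\delta,\varphi)\log(1/\delta)$$
*and the following property. For each $f\in\mathscr B_s(M)$ there is $g^*\in\mathcal G$ such that, on every convex $D\subset\Omega$ of diameter at most $3\sqrt d\,h$, the function $f-g^*$ is uniformly within $\delta$ of a polynomial of degree less than $s$.*

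The same network $g^*$ serves all the sets $D$, while the polynomial may change with $D$.

The lower bounds need a converse estimate. It shows that oscillations confined to a small ball have small Barron norm.

**Lemma 3 (Localized oscillations).** *Let $0<h\le r\le1$. Suppose that $g\in C_c^\infty(\mathbb R^d)$ is supported in a ball of radius $r$ and that $|\partial^\gamma g|\le h^{-|\gamma|}$ for $|\gamma|\le s+d$. Then*
$$\|g\|_{\mathscr B_s}\lesssim r^{(d+1)/2}h^{-\beta}.$$

The embedding of $W^{\beta,2}$ alone gives $r^{d/2}h^{-\beta}$. The additional factor $r^{1/2}$ is needed for the sharp passive bound. Both results are proved in Appendix B.

## 4 Generalization Analysis

### 4.1 Upper Bounds for the Label Complexity

We work with the following assumptions.

**Assumption 1 (Regularity and margin).** *The regression function belongs to $\mathscr B_s(M)$, and $\mu(|f|\le u)\le C_0u^\alpha$ for all $u>0$, where $\alpha\ge0$.*

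**Assumption 2 (Strong density).** *The marginal $\mu$ has a density between $c_0$ and $1/c_0$ on its support $S$. Moreover, $\operatorname{vol}(S\cap B(x,u))\ge c_0u^d$ for $x\in S$ and $0<u\le1$.*

Let $\mathcal P_\alpha$ be the family satisfying Assumption 1, and let $\mathcal P_\alpha^{\rm sd}$ be the subfamily that also satisfies Assumption 2.

**Theorem 4.** *For every $\alpha\ge0$,*
$$n_{\rm act}(\varepsilon,\mathcal P_\alpha)=\widetilde O\Big(\varepsilon^{-\frac{2+d/\beta}{1+\alpha}}+\varepsilon^{-\frac{2+d/s}{1+\alpha+d/s}}\Big),\tag{2}$$
$$n_{\rm pas}(\varepsilon,\mathcal P^{\rm sd}_\alpha)=\widetilde O\Big(\varepsilon^{-\frac{2+\theta\alpha+d/\beta}{1+\alpha}}\Big),\tag{3}$$
$$n_{\rm pas}(\varepsilon,\mathcal P_\alpha)=\widetilde O\Big(\varepsilon^{-\frac{2+\alpha+d/\beta}{1+\alpha}}\Big).\tag{4}$$
*The active learner can output the sign of a network of width $O\big(\varepsilon^{-d/(\beta(1+\alpha))}\big)$.*

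For $s=1$ we have $2+d/\beta=\frac{4d+6}{d+3}$, so the first term of (2) is (1) with $\vartheta$ deleted. The two terms of (2) have the same exponent when $\theta(1+\alpha)=2+d/\beta$, that is, at $\alpha=\alpha^*$. The first dominates below $\alpha^*$ and the second above it.

The constants in Theorem 4 may grow quickly with $d$. For ReLU networks, the limiting exponents as $d\to\infty$ can be attained with nearly linear dependence on $d$.

**Corollary 5.** *For $s=1$, there is $C$ depending only on $\alpha,M,C_0$ such that*
$$n_{\rm act}(\varepsilon,\mathcal P_\alpha)\le Cd\,\big(\varepsilon^{-4/(1+\alpha)}+\varepsilon^{-1}\big)\log^{C}(d/\varepsilon).$$

Appendix C contains both proofs.

### 4.2 Minimax Lower Bounds

**Theorem 6.** *Suppose that $C_0$ is large enough in terms of $d,s,\alpha$, and that $c_0$ is small enough in terms of $d$.*

1. *For every $\alpha\ge0$,*
$$n_{\rm act}(\varepsilon,\mathcal P_\alpha)\gtrsim\varepsilon^{-\frac{2+d/\beta}{1+\alpha}}+\varepsilon^{-\frac{2+d/s}{1+\alpha+d/s}},\qquad n_{\rm pas}(\varepsilon,\mathcal P_\alpha)\gtrsim\varepsilon^{-\frac{2+\alpha+d/\beta}{1+\alpha}}.$$
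*These bounds hold even when $\mu$ is known and has a bounded density. The first also holds when the learner may request fresh labels at arbitrary points of $\Omega$.*

2. *For $0\le\alpha\le d/s$,*
$$n_{\rm pas}(\varepsilon,\mathcal P_\alpha^{\rm sd})\gtrsim\varepsilon^{-\frac{2+\theta\alpha+d/\beta}{1+\alpha}}.$$
*If also $\alpha\le1$, this holds with $\mu$ uniform on $\Omega$.*

The two active terms come from different difficulties. The first is the cost of determining many independent signs. The second is the cost of finding one small region whose sign has been reversed. The proof is in Appendix D.

For ReLU networks, the range $\alpha\le d$ in part 2 covers every case in which the margin can be small. Indeed, $f$ is Lipschitz, so $|f(x)|\le u$ at a point of $S$ implies $\mu(|f|\le Cu)\gtrsim u^d$. When $\alpha>d$, this forces $|f|$ to be bounded away from zero on $S$.

## 5 Conclusion and Discussion

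Theorems 4 and 6 give the minimax exponents for active classification with arbitrary marginals, and for passive classification with and without strong density. Least-squares rates over $\mathscr B_s$ involve only the index $\beta$. The two new classification rates involve both $\beta$ and $s$.

Three questions are left open.

- **Active learning under strong density.** The upper bound (2) applies, but our matching examples have densities that are not bounded below.
- **Large margin exponents for $s\ge2$.** We do not determine the passive strong-density rate for $d/s<\alpha\le d$.
- **Computation.** Our learners search exponentially large sets of networks. We do not know whether training with a path-norm penalty attains (3).

## Appendix A. Symbol Table

| Symbol | Meaning |
|---|---|
| $\beta,\ \theta$ | $s+(d+1)/2$ and $1-s/\beta$ |
| $\alpha$ | Margin exponent |
| $\mathscr B_s(M)$ | Barron ball of radius $M$ |
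| $\mathcal E(H)$ | Excess classification risk |
| $W(\delta,\varphi)$ | Cost function in Theorem 2 |
| $\mathcal N_\delta$ | Uniform $\delta$-net of $\mathscr B_s(M)$, see (5) |
| $\tau_j,\ \rho_j,\ A_j$ | Accuracy, tolerated error mass, and undecided region at level $j$ |

## Appendix B. Proofs in Section 3

### Proof of Theorem 2

We begin with two observations. First, if the weak derivatives of order $s$ of a function on $\Omega$ are bounded by $L$, then Taylor's formula approximates it within $CLh^s$ by a polynomial of degree less than $s$ on each set $D$ in the statement.

Second, consider networks of width $m$ with outer $\ell_1$ norm at most $M$. Round their inner parameters to accuracy $c\delta$ and their outer weights to accuracy $c\delta/m$. This gives a uniform $\delta/2$-net of log-cardinality $O(m\log(2m/\delta))$.

If $\varphi<\delta^{d/s}$, then $W(\delta,\varphi)=\delta^{-d/s}$, because $d/\beta+\theta d/s=d/s$. Take $\mathcal G=\{0\}$ and $h=c\delta^{1/s}$. The derivatives of $f$ of order $s$ are bounded by $s!\,M$, so the first observation proves the claim.

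If $\varphi\ge\delta^{d/s}$, put
$$N=W(\delta,\varphi)=\delta^{-d/\beta}\varphi^{-\theta},\qquad m=\lceil\varphi N\rceil,\qquad h=cN^{-1/d}.$$
Then $1\le\varphi N\le\delta^{-d/\beta}$. Let $\mathcal G$ be the net from the second observation. It satisfies $\varphi^{-1}\log|\mathcal G|\lesssim N\log(1/\delta)$.

Take $f_m$ from Lemma 1. On each $D$, the function $f-f_m$ differs from a polynomial of degree less than $s$ by at most
$$Ch^sm^{-\frac{d+1}{2d}}\le Cc^sN^{-\beta/d}\varphi^{-\frac{d+1}{2d}}=Cc^s\delta\le\delta/2,$$
provided $c$ is small. Choosing $g^*\in\mathcal G$ within $\delta/2$ of $f_m$ finishes the proof. $\blacksquare$

The same rounding, together with Lemma 1 for $\gamma=0$, gives a uniform $\delta$-net $\mathcal N_\delta$ of $\mathscr B_s(M)$. It consists of networks of width $O(\delta^{-d/\beta})$, and
$$\log|\mathcal N_\delta|\lesssim\delta^{-d/\beta}\log(1/\delta).\tag{5}$$

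### Proof of Lemma 3

We follow the Radon-transform argument of Ongie et al. (2020) and Mao et al. (2024), keeping track of the support. Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}G_w(w^\top x)\,dw,\qquad G_w(b)=c_d\int_{\mathbb R}|\lambda|^{d-1}\hat g(\lambda w)e^{i\lambda b}\,d\lambda.$$
Each $G_w$ is real and smooth. For $u\in[-1,1]$,
$$G_w(u)=\sum_{j=0}^s\frac{G_w^{(j)}(-1)}{j!}(u+1)^j+\frac1{s!}\int_{-1}^1G_w^{(s+1)}(b)\,\sigma_s(u-b)\,db.$$
The functions $(u+b)^s=\sigma_s(u+b)+(-1)^s\sigma_s(-u-b)$, for $s+1$ distinct values of $b\in[-1,1]$, span the polynomials in $u$ of degree at most $s$. Therefore
$$\|g\|_{\mathscr B_s}\lesssim\int_{\mathbb S^{d-1}}\Big(\sum_{j\le s}\|G_w^{(j)}\|_{L^\infty(\mathbb R)}+\|G_w^{(s+1)}\|_{L^1(\mathbb R)}\Big)dw.\tag{6}$$

Translating $g$ only translates each $G_w$. To bound the right side of (6), we may thus center the support at the origin. Plancherel's theorem and $h\le r$ give
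$$\|(1+h|\xi|)^{s+d}\hat g\|_2\lesssim r^{d/2},\qquad\|(1+h|\xi|)^{s+d}\nabla\hat g\|_2\lesssim r^{d/2+1}.$$
By Cauchy–Schwarz, the terms with $j\le s$ in (6) contribute at most a constant times
$$h^{-s}\int(1+h|\xi|)^s|\hat g|\,d\xi\lesssim h^{-s}(r/h)^{d/2}\le r^{(d+1)/2}h^{-\beta}.$$

For the last term, use $\|v\|_1\lesssim r^{1/2}\|v\|_2+r^{-1/2}\|bv(b)\|_2$. Plancherel's theorem in $b$ yields
$$\int\|G_w^{(s+1)}\|_2^2\,dw\lesssim\int|\xi|^{2\beta}|\hat g|^2\lesssim r^dh^{-2\beta},$$
$$\int\|bG_w^{(s+1)}\|_2^2\,dw\lesssim\int\big(|\xi|^{2\beta-2}|\hat g|^2+|\xi|^{2\beta}|\nabla\hat g|^2\big)\lesssim r^{d+2}h^{-2\beta}.$$
Cauchy–Schwarz in $w$ now bounds this term by $Cr^{(d+1)/2}h^{-\beta}$. $\blacksquare$

## Appendix C. Proofs of Theorem 4 and Corollary 5

It suffices to obtain expected excess risk $O(\varepsilon)$, since $\varepsilon$ can then be rescaled. Put
$$J=\Big\lfloor\frac{\log_2(1/\varepsilon)}{1+\alpha}\Big\rfloor,\qquad\tau_j=2^{-j},\qquad\rho_j=\frac{\varepsilon}{J\tau_j},\qquad\zeta=\varepsilon^2.$$
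Then $\varepsilon\le\tau_J^{1+\alpha}\lesssim\varepsilon$, and $\rho_j\le\tau_j^\alpha$ for $1\le j\le J$.

Each learner runs through levels $1,\dots,J$ using fresh data. Given that the earlier levels succeeded, each level will fail with probability $O(\zeta)$. A learner that would exceed its label budget stops with an arbitrary output. Since $\mathcal E\le1$, all failures together contribute $O(J\zeta)=O(\varepsilon)$.

### Step 1: Reduction to estimation outside small sets

We shrink an undecided region as in Minsker (2012) and Locatelli et al. (2017), but allow each estimate to fail on part of it. Start with $A_1=\Omega$. Level $j$ produces a function $\hat f_j$, and we set
$$A_{j+1}=\{x\in A_j:|\hat f_j(x)|\le2\tau_j\}.$$

**Lemma 7.** *Suppose that $E_j\subset A_j$, that $\mu(E_j)\le4\rho_j$, and that $|\hat f_j-f|\le\tau_j$ on $A_j\setminus E_j$. Then $\mu(A_{j+1})\lesssim\tau_j^\alpha$.*

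*If these hypotheses hold for all $j\le J$, and $H=\operatorname{sign}\hat f_j$ on $(A_j\setminus A_{j+1})\setminus E_j$ for all $j\le J$, then $\mathcal E(H)\lesssim\varepsilon$.*

*Proof.* On $A_{j+1}\setminus E_j$ we have $|f|\le3\tau_j$. The first claim follows from the margin condition and $\rho_j\le\tau_j^\alpha$.

Consider a point outside all the sets $E_j$. If it leaves the undecided region, it is classified correctly. Otherwise it satisfies $|f|\le3\tau_J$.

For any other point, let $j$ be the first index for which it belongs to $E_j$. Then $|f|\le3\tau_{j-1}=6\tau_j$ there; for $j=1$ this follows from $|f|\le1$. Hence
$$\mathcal E(H)\le C_0(3\tau_J)^{1+\alpha}+\sum_{j\le J}24\tau_j\rho_j\lesssim\varepsilon.\qquad\blacksquare$$

The task at level $j$ is therefore to achieve
$$\mu\{x\in A_j:|\hat f_j(x)-f(x)|>\tau_j\}\le\rho_j.\tag{7}$$

### Step 2: Active estimation

Fix a level and write $A,\tau,\rho$ for $A_j,\tau_j,\rho_j$. By Lemma 7, $\mu(A)\lesssim\tau^\alpha$; for $j=1$ this is trivial. Let $R$ be the dimension of the space of polynomials of degree less than $s$. Apply Theorem 2 with
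$$\delta=\frac{\tau}{2R+3},\qquad\varphi=\frac{\rho}{\tau^\alpha}.$$
Partition $\Omega$ into $O(h^{-d})$ convex cells using a grid of side $h$.

*Evaluating $f$ at a point.* We use the repeated-query idea of Kääriäinen (2006) and Hanneke and Yang (2015). Given $x\in\operatorname{supp}\mu$, average the labels of the next $C\delta^{-2}\log(1/\varepsilon)$ stream points within distance $c\delta$ of $x$. Such points arrive almost surely.

Since $f$ is Lipschitz, Hoeffding's inequality shows that the average $y(x)$ is within $\delta$ of $f(x)$, except with probability an arbitrarily high fixed power of $\varepsilon$. We make only polynomially many evaluations, so we may assume that all have this accuracy.

*Choosing nodes.* Draw $K_0$ unlabeled points, and associate to each its vector of monomials of degree less than $s$. In each cell, choose among these vectors a basis of their span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Call the corresponding points *nodes*. Their total number is at most a deterministic $T=O(h^{-d})$.

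Let $V$ be the set of points whose monomial vector is a combination of those of the nodes in the same cell, with coefficients $\ell_z(x)\in[-1,1]$. By Cramer's rule, all $K_0$ sample points lie in $V$. The set $V$ is determined by the nodes. A union bound over their possible indices gives
$$\mathbb P\big(\mu(\Omega\setminus V)>\rho/2\big)\le(K_0+1)^T(1-\rho/2)^{K_0-T}.$$
Choose $K_0$ so that this is at most $\zeta$.

On $V$, define $(Iv)(x)=\sum_z\ell_z(x)v(z)$, summing over the nodes in the cell of $x$. This operator reproduces polynomials of degree less than $s$ in each cell, and $|Iv|\le R\max_z|v(z)|$.

*Forming candidates.* Evaluate $f$ at every node. For $g\in\mathcal G$, put
$$u_g=g+I(y-g)\ \text{ on }V,\qquad u_g=0\ \text{ elsewhere}.$$
In each cell, write $f=g^*+p+e$, where $p$ is a polynomial of degree less than $s$ and $|e|\le\delta$. Then, on $V$,
$$|u_{g^*}-f|=|I(y-f)+Ie-e|\le(2R+1)\delta.$$
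If $|\mathcal G|=1$, this already proves (7).

*Selecting a candidate.* Otherwise, draw $K=\lceil2\rho^{-1}\log(|\mathcal G|/\zeta)\rceil$ new unlabeled points and evaluate $f$ at those in $A\cap V$. Let $\hat f_j$ be any candidate within $(2R+2)\delta$ of all these evaluations. The candidate $u_{g^*}$ qualifies.

The candidates were fixed before the new points were drawn. Suppose that the set
$$\{x\in A\cap V:|u_g(x)-f(x)|>\tau\}$$
has mass greater than $\rho/2$. The $K$ points miss it with probability at most $\zeta/|\mathcal G|$, and any point that hits it disqualifies $u_g$. A union bound over $\mathcal G$, together with $\mu(\Omega\setminus V)\le\rho/2$, proves (7).

*Counting labels.* By Chernoff's inequality, with probability at least $1-\zeta$ the selection uses at most
$$2K\mu(A)+2\log(1/\zeta)\lesssim\varphi^{-1}\log(|\mathcal G|/\zeta)$$
evaluations. Selection takes place only when $|\mathcal G|\ge2$, so this is $\widetilde O(\varphi^{-1}\log|\mathcal G|)$. By Theorem 2, the whole level uses
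$$\widetilde O\big(\tau^{-2}W(\tau,\varepsilon\tau^{-1-\alpha})\big)\tag{8}$$
labels.

Put $\tau_*=\varepsilon^{1/(1+\alpha+d/s)}$. For $\tau\ge\tau_*$, the expression inside (8) is at most $\tau_*^{-2-d/s}$. For $\varepsilon^{1/(1+\alpha)}\le\tau\le\tau_*$, it is at most
$$\varepsilon^{-\theta}\tau^{\theta(1+\alpha)-2-d/\beta}.$$
This is monotone in $\tau$, and its values at the two endpoints are $\varepsilon^{-(2+d/\beta)/(1+\alpha)}$ and $\tau_*^{-2-d/s}$. Summing over the $J$ levels and applying Lemma 7 proves (2).

*Returning a network.* Let $E_j$ be the set in (7). For $g\in\mathcal N_{\tau_J}$, define
$$D_j(g)=\{x\in A_j\setminus A_{j+1}:\operatorname{sign}g(x)\ne\operatorname{sign}\hat f_j(x)\}.$$
Using unlabeled data, estimate every $\mu(D_j(g))$ within $\rho_j$, with total failure probability at most $\zeta$. Return a network whose estimates are at most $2\rho_j$ for every $j$.

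A network within $\tau_J$ of $f$ has $D_j(g)\subset E_j$, so it qualifies. For the returned network, $\mu(E_j\cup D_j(g))\le4\rho_j$. Lemma 7, applied with these enlarged sets, gives $\mathcal E(\operatorname{sign}g)\lesssim\varepsilon$.

### Step 3: Passive estimation

Here we select a candidate by a variant of the minimum-distance method of Yatracos (1985).

**Lemma 8.** *Let $\mathcal U$ be a fixed finite family containing a function $u^*$ with $|u^*-f|\le\Delta\le1$ almost surely. Put $\Lambda=\log(3|\mathcal U|^2/\zeta)$. From $n$ labeled examples one can select $\hat u\in\mathcal U$ such that, with probability at least $1-\zeta$,*
$$\mu(|\hat u-f|>6\Delta)\le\frac{20\Lambda}{n\Delta^2}.$$

*Proof.* Consider the sets $D=\{u-v>5\Delta\}$ with $u,v\in\mathcal U$, and let $N_D$ count the sample points in $D$. By Hoeffding's and Chernoff's inequalities, with probability at least $1-\zeta$ all these sets satisfy
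$$\Big|\sum_{X_i\in D}(Y_i-f(X_i))\Big|\le\sqrt{2N_D\Lambda}\le\Delta N_D+\frac{\Lambda}{2\Delta},\qquad n\mu(D)\le2N_D+8\Lambda.$$
Select $\hat u$ such that
$$\Big|\sum_{X_i\in D}(Y_i-\hat u(X_i))\Big|\le2\Delta N_D+\frac\Lambda{2\Delta}\qquad\text{for all }D.$$
The function $u^*$ meets this requirement. Subtract the requirements for $\hat u$ and $u^*$ on either of the sets $\{\pm(\hat u-u^*)>5\Delta\}$. This gives $5\Delta N_D\le4\Delta N_D+\Lambda/\Delta$, so $N_D\le\Lambda/\Delta^2$. Each of the two sets therefore has mass at most $10\Lambda/(n\Delta^2)$. $\blacksquare$

For an arbitrary marginal, apply Lemma 8 to $\mathcal N_{\tau_j/6}$. By (5), condition (7) holds with $\widetilde O(\varepsilon^{-1}\tau_j^{-1-d/\beta})$ examples. The last level dominates, which proves (4).

Under Assumption 2, apply Theorem 2 with $\delta=c\tau_j$ and $\varphi=\rho_j$. Draw $n_1=\lceil Ch^{-d}\delta^{-2}\log(1/\varepsilon)\rceil$ labeled examples. For a grid cube $Q$ of side $h$ and center $x_Q$, let $Q^+$ be the intersection of $\Omega$ with the concentric cube of side $3h$. Let $\Psi_Q(x)$ be the vector of monomials of degree less than $s$ in $(x-x_Q)/h$. For $x\in Q$, define the local least-squares operator
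$$(Iv)(x)=\Psi_Q(x)^\top\Gamma_Q^{\dagger}\sum_{X_i\in Q^+}\Psi_Q(X_i)v_i,\qquad\Gamma_Q=\sum_{X_i\in Q^+}\Psi_Q(X_i)\Psi_Q(X_i)^\top,$$
where $\dagger$ denotes the pseudoinverse.

If $Q$ meets $S$, then $\operatorname{vol}(S\cap Q^+)\ge c_0h^d$. By compactness, the volume of $\{|p|\le u\}$ in $[-\frac32,\frac32]^d$ tends to zero as $u\to0$, uniformly over polynomials $p$ of degree less than $s$ with unit coefficient vector. Consequently, the least eigenvalue of $\mathbb E\Gamma_Q$ is at least a constant times $n_1h^d$.

Apply Bernstein's inequality to the entries of $\Gamma_Q$, and then Hoeffding's inequality to the noise $\eta_i=Y_i-f(X_i)$ given the design. With probability at least $1-\zeta$, every $Q$ that meets $S$ satisfies
$$\lambda_{\min}(\Gamma_Q)\gtrsim n_1h^d,\qquad\#\{i:X_i\in Q^+\}\lesssim n_1h^d,\qquad\sup_Q|I\eta|\le\delta.$$
On these cubes, $I$ reproduces polynomials of degree less than $s$, and $|Iv|\lesssim\max_{X_i\in Q^+}|v_i|$.

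Put $u_g=g+I\big((Y_i-g(X_i))_i\big)$. Writing $f=g^*+p+e$ on $Q^+$ as in Theorem 2, we obtain
$$|u_{g^*}-f|=|I\eta+Ie-e|\le C\delta\le\tau_j/6\qquad\text{on }S,$$
provided $c$ is small. If $|\mathcal G|=1$, this proves (7). Otherwise, apply Lemma 8 to $\{u_g:g\in\mathcal G\}$ with a fresh sample. In total, the level uses
$$\widetilde O\big(\tau_j^{-2}(h^{-d}+\rho_j^{-1}\log|\mathcal G|)\big)=\widetilde O\big(\varepsilon^{-\theta}\tau_j^{\theta-2-d/\beta}\big)$$
examples. The last level dominates, which gives (3) and finishes the proof of Theorem 4. $\blacksquare$

### Proof of Corollary 5

Let $s=1$, and sample $m$ neurons from the normalized absolute value of a representing measure of $f$. Symmetrization and the contraction inequality bound the expected uniform error of the resulting network by
$$\frac{4M}{m}\,\mathbb E\Big(\Big\|\sum_{i\le m}\epsilon_iw_i\Big\|_2+\Big|\sum_{i\le m}\epsilon_ib_i\Big|\Big)\le\frac{8M}{\sqrt m},$$
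where the $\epsilon_i$ are independent signs. Rounding gives a uniform $\delta$-net $\mathcal G$ with $\log|\mathcal G|\le Cd\,\delta^{-2}\log(1/\delta)$, where $C$ is independent of $d$.

Run Step 2 without nodes, taking $V=\Omega$, $u_g=g$, $\delta=\tau/3$, and selection tolerance $2\delta$. The function $f$ is $M$-Lipschitz, so each evaluation needs $C\delta^{-2}\log(d/\varepsilon)$ labels. Up to logarithms, a level costs $d\tau^{-4}/\varphi$, which is $d\tau^{\alpha-3}/\varepsilon$. Maximizing over $\varepsilon^{1/(1+\alpha)}\le\tau\le1$ gives the claim. $\blacksquare$

## Appendix D. Proof of Theorem 6

We use Assouad's and Le Cam's methods with a family of bumps. The grid construction and the choice of marginals follow Audibert and Tsybakov (2007) and Locatelli et al. (2017). Lemma 3 determines how narrow the bumps can be.

### Step 1: The family of regression functions

Fix a smooth, radially nonincreasing $\psi:\mathbb R^d\to[0,2]$. Require that $\psi=2$ on $B(0,\frac18)$, that $\psi=0$ outside $B(0,\frac14)$, and that $\nabla\psi\ne0$ wherever $\frac12\le\psi\le\frac32$.

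Let $t>0$ be small and $0<h\le r\le\frac14$. Put $Z=h\mathbb Z^d\cap B(0,r/2)$ and $N=|Z|\asymp(r/h)^d$. For $\omega\in\{0,1\}^Z$, define
$$f_\omega(x)=t+F(x)-t\sum_{z\in Z}\omega_z\,\psi\Big(\frac{x-z}h\Big),\qquad F(x)=\tfrac14\,\mathbb E_w\,\sigma_s(w^\top x-r),$$
where $w$ is uniform on the sphere.

The function $F$ takes values in $[0,\frac14]$ and vanishes on $B(0,r)$. It satisfies $F(x)\gtrsim|x|^s$ for $|x|\ge2r$. Thus $|f_\omega|\le\frac12$, and $f_\omega=(-1)^{\omega_z}t$ on the *core* $B(z,h/8)$. Lemma 3 gives
$$\|f_\omega\|_{\mathscr B_s}\le\tfrac14+Ct+Ct\cdot\begin{cases}r^{(d+1)/2}h^{-\beta}&\text{for every }\omega,\\ h^{-s}&\text{if }\sum_z\omega_z\le1.\end{cases}\tag{9}$$

### Step 2: Two testing bounds

Fix a marginal, independent of $\omega$, that gives the same mass $p$ to every core. Let $n_z$ be the number of labels observed in $B(z,h/4)$. Let $L_z(\omega)$ be the $\mu$-fraction of the core at $z$ on which the output differs from $\operatorname{sign}f_\omega$. The excess risk is at least $tp\sum_zL_z(\omega)$.

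Suppose that $\omega$ and $\omega'$ differ only at $z$. Their label distributions agree outside $B(z,h/4)$. Inside this ball, their Kullback–Leibler divergence is at most $\frac43(2t)^2\le6t^2$. The unlabeled data have the same law in both cases, and $L_z(\omega)+L_z(\omega')=1$. The chain rule and Pinsker's inequality therefore give, in each of the query models,
$$\mathbb E_\omega L_z(\omega)+\mathbb E_{\omega'}L_z(\omega')\ge1-\sqrt{3t^2\,\mathbb E_\omega n_z}.\tag{10}$$

This has two consequences.

**(a)** If $\mathbb E_\omega\sum_zn_z\le N/(12t^2)$ for every $\omega$, then some $\omega$ has expected excess risk at least $tpN/4$. To see this, average (10) over $\omega$ and $z$ and apply Jensen's inequality.

**(b)** If $n\le N/(12t^2)$, then some $\omega$ with $\sum_z\omega_z\le1$ has expected excess risk at least $tp/4$. To see this, apply (10) with $\omega=0$ and an index $z$ for which $\mathbb E_0n_z\le n/N$.

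### Step 3: Arbitrary marginals

Take $r=\frac14$. Spread mass $t^\alpha/2$ uniformly over the cores, and spread the rest uniformly over $\{\frac12\le|x|\le1\}$. The density is bounded by a constant depending only on $d$. Since $|f_\omega|=t$ on the cores and $f_\omega\ge c$ on the annulus, the margin condition holds for large $C_0$. Below, $\kappa\ge1$ is a sufficiently large constant.

First take $h=\kappa t^{1/\beta}$. By (9), every $f_\omega$ has norm at most one, and $N\asymp t^{-d/\beta}$. By (a), an active learner with $n\le ct^{-2-d/\beta}$ has worst-case expected excess risk at least $t^{1+\alpha}/8$.

A passive learner has $\mathbb E_\omega\sum_zn_z=nt^\alpha/2$, so the same conclusion holds for $n\le ct^{-2-\alpha-d/\beta}$. Taking $t^{1+\alpha}=16\varepsilon$ gives the first active term and the passive bound.

Next take $h=\kappa t^{1/s}$, and keep only those $\omega$ with $\sum_z\omega_z\le1$. These functions have norm at most one by (9), and now $N\asymp t^{-d/s}$. By (b), a learner with $n\le ct^{-2-d/s}$ has worst-case expected excess risk at least
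$$\frac{t^{1+\alpha}}{8N}\gtrsim t^{1+\alpha+d/s}.$$
Taking $t$ to be a large constant times $\varepsilon^{1/(1+\alpha+d/s)}$ gives the second active term. This proves part 1.

### Step 4: Strong density

Let $\alpha\le d/s$, and choose
$$r=\min\{\tfrac14,\ \kappa t^{\alpha/d}\},\qquad h^\beta=\kappa^s\,t\,r^{(d+1)/2}.$$
For small $t$ we have $r^d\asymp t^\alpha$ and $(h/r)^\beta=\kappa^str^{-s}\le1$. By (9), every $f_\omega$ has norm at most one when $\kappa$ is large.

Let $\mu$ be uniform on the union $S$ of the cores and the annulus $\{2r\le|x|\le1\}$. We check Assumption 2. The volume of $S$ is bounded below, and the volume condition is clear at points of the annulus. For $x$ in a core, there are three ranges of $u$:

- If $u\le Ch$, the core itself contributes volume $\gtrsim u^d$ to $B(x,u)$.
- If $Ch<u\le8r$, the ball contains $\gtrsim(u/h)^d$ cores.
- If $8r<u\le1$, a fixed fraction of the ball lies in the annulus.

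All these constants depend only on $d$.

We next check the margin condition. On $S$ we have $|f_\omega|\ge t$. For $t/2\le u\le1$,
$$\operatorname{vol}\{x\in\Omega:|f_\omega(x)|\le u\}\lesssim r^d+u^{d/s}\lesssim u^\alpha.\tag{11}$$
Hence all the distributions belong to $\mathcal P_\alpha^{\rm sd}$.

When $\alpha\le1$, we may instead take $\mu$ uniform on $\Omega$. Estimate (11) still applies. For $u<t/2$, the condition on $\nabla\psi$ gives
$$\operatorname{vol}\{|f_\omega|\le u\}\lesssim Nh^d\,u/t\lesssim t^{\alpha-1}u\le u^\alpha.$$

For either marginal, $p\asymp h^d$, and a passive learner has $\mathbb E_\omega\sum_zn_z\lesssim nNh^d$. By (a), its worst-case expected excess risk is $\gtrsim tr^d\asymp t^{1+\alpha}$ whenever
$$n\le c\,t^{-2}h^{-d}\asymp t^{-2-d/\beta-\theta\alpha}.$$
Taking $t$ to be a large constant times $\varepsilon^{1/(1+\alpha)}$ proves part 2. $\blacksquare$
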